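\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\HH{\mathcal H}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cum}{cum}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{Dimension tests in stationary subspace analysis:\\
a short proof and a kurtosis correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Sundararajan, Pipiras and Pourahmadi estimate the dimension of a
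stationary subspace by integrating the smallest squared eigenvalues of a kernel
estimator. We give a short proof that their statistic is asymptotically normal
and derive the consistency of their estimator. The proof uses the finite range
of dependence of the kernel estimator, so that one cumulant bound controls both
the leading term and the errors. Analyticity is not needed, and more bandwidths
are allowed. We also find that the original centering is correct only if the
innovations have Gaussian kurtosis or a certain projection is diagonal. For
smaller kurtosis, the original consistency statement can fail. Changing one
constant restores it in full generality.
\end{abstract}

\section{Introduction}
\label{s:intro}

The purpose of this note is to simplify the theory behind the dimension tests of
\citet{spp}, abbreviated as SPP. (All statements about SPP, including the
numbering of results, refer to the arXiv version of April 2019.) The observations
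are $p$-vectors following the varying covariance (VC) model
\begin{equation}\label{e:model}
X_t=A\Big(\frac tT\Big)Y_t,\quad t=1,\ldots,T,
\end{equation}
with a smooth deterministic matrix function $A$ and with i.i.d.\ standardized
entries of $Y_1,Y_2,\ldots$. One wants to know how many independent linear
combinations of $X_t$ can have a joint covariance matrix that is constant in time.

This is a question of stationary subspace analysis, which originates with
\citet{ssa09}; see \citet{flumian} and \citet{saarela} for later methods. The main
result of SPP is the consistency of a global dimension estimator (their Theorem
4.2), which rests on a central limit theorem for an integrated rank statistic
(their Proposition 4.2). Their proof, the only one known to us, adapts that of
\citet{dfp11}. It combines a determinant expansion from \citet{robin}, an analytic
choice of eigenvectors and uniform rates from Bernstein's inequality. The statistic
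is then split into sixteen terms, and the leading one is treated as a degenerate
quadratic form, in the tradition of \citet{hall}. This last step calls for the
theorem of \citet{dejong} and for estimates of double, triple and quadruple sums
of kernel integrals.

We make three points. First, the quadratic form need not be expanded. A kernel
estimator with bandwidth $h$ has range of dependence $O(h)$, so the $k$th cumulant
of the integral of any function of it carries a factor $h^{k-1}$. After one
truncation, this gives the normal limit and also bounds the error terms. Second,
eigenvectors can be avoided, since the statistic is a smooth function of the
estimated matrices. This removes the analyticity assumption. Third, the resulting
mean and variance contain kurtosis terms that differ from those of SPP. We recover
their limit theorem in every case in which it is true, and give a counterexample
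to, and a repair of, their consistency theorem.

The individual tools are classical. The cumulant bound is an integral version of
the dependency graph argument of \citet{janson}. Short-range dependence was used
for $L_p$-norms of density estimators by \citet{csorgo} and \citet{gine}. The
contour integral for spectral projections is from \citet{kato}, and its statistical
use goes back at least to \citet{tyler}. Uniform convergence is obtained by partial
summation, as in \citet{nadaraya}. No result of SPP is used in our proofs.

Section \ref{s:model} fixes the notation. Section \ref{s:inf} states the limit
theorem and treats consistency, and Section \ref{s:concl} has closing comments.
The assumptions and the proof of the limit theorem are in Appendix \ref{s:proofs}.

\section{The model and its stationary subspace dimension}
\label{s:model}

Following SPP, write
\[
A^2(u)=A(u)A(u)',\quad \overline A^2=\int_0^1A^2(u)\,du,\quad
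M(u)=A^2(u)-\overline A^2 .
\]
The local dimension $d(u)$ is the largest dimension of a subspace on which the
quadratic form of $M(u)$ vanishes. If $M(u)$ has $d_0(u)$ zero, $d_+(u)$ positive
and $d_-(u)$ negative eigenvalues, then
\begin{equation}\label{e:d}
d(u)=d_0(u)+\min(d_+(u),d_-(u)).
\end{equation}
This is Proposition 3.1 of SPP, and a standard fact on quadratic forms. Indeed, such
a subspace intersects the positive and the negative spectral subspaces trivially,
so $d(u)\le p-\max(d_+(u),d_-(u))$. Equality is attained by the span of the null
space and the vectors $s_{+,i}+s_{-,i}$, $i\le\min(d_+(u),d_-(u))$, where the
$s_{\pm,i}$ are orthogonal eigenvectors scaled so that $s_{\pm,i}'M(u)s_{\pm,i}=\pm1$.

Put $F(u)=A(u)^{-1}$ and $G(u)=F(u)M(u)F(u)'$, a matrix with the same inertia as
$M(u)$. Let $\gamma_1(u)\le\ldots\le\gamma_p(u)$ be its eigenvalues, and let $P(u)$
be the orthogonal projection onto its null space. Set
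\[
\mu_4=\EE Y_{1,1}^4-1,\qquad \kappa=\mu_4-2,
\]
so that $\kappa$ is the excess kurtosis. As in SPP, $\mu_4$ is positive and known.
Matrices carry the Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm
$\|\cdot\|$.

\section{Inference of the dimension}
\label{s:inf}

For a kernel $K$ and a bandwidth $h$, let $n=Th$, $w_t(u)=n^{-1}K((Tu-t)/n)$ and
\[
\widehat A^2(u)=\sum_{t=1}^Tw_t(u)X_tX_t',\quad
\widehat{\overline A}{}^2=\frac1T\sum_{t=1}^TX_tX_t',\quad
\widehat M(u)=\widehat A^2(u)-\widehat{\overline A}{}^2 .
\]
Let $\widehat\gamma_1(u)\le\ldots\le\widehat\gamma_p(u)$ be the eigenvalues of
$\widehat F(u)\widehat M(u)\widehat F(u)'$, where
$\widehat F(u)=(\widehat A^2(u))^{-1/2}$. (They are defined arbitrarily if
$\widehat A^2(u)$ is not positive definite, an event that will have vanishing
probability.) Let $\widehat\gamma_{2,i}(u)$ be their squares in increasing order.
The local statistic, a rank statistic in the style of \citet{dfp07}, is
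\[
\widehat\xi_r(u)=\frac{n}{\|K\|_2^2\,\mu_4}\sum_{i=1}^r\widehat\gamma_{2,i}(u),
\quad r=1,\ldots,p .
\]

\subsection{Local dimension test}

We begin with Theorem 4.1 of SPP, for which no limit distribution is needed. Fix
$u\in(0,1)$. Let $\widehat d_0(u)$ be the largest $r$ such that $\widehat\xi_r(u)$ is
at most the upper $\alpha_T$-quantile of $\chi^2(r(r+1)/2)$, or $0$ if there is no
such $r$. Let $\widehat d_\pm(u)$ count the signs of the $p-\widehat d_0(u)$
eigenvalues $\widehat\gamma_i(u)$ of largest modulus, and define $\widehat d(u)$ by
substitution in \eqref{e:d}.

\begin{theorem}\label{t:local}
Assume (Y) and (K) of Appendix \ref{s:ass}, and let $A^2$ be Lipschitz on $[0,1]$
and positive definite at $u$. If $Th\to\infty$, $Th^3\to0$, $\alpha_T\to0$ and
$\log(1/\alpha_T)=o(Th)$, then $\widehat d(u)\to_pd(u)$.
\end{theorem}

\begin{proof}
Both $\widehat A^2(u)$ and $\widehat{\overline A}{}^2$ have variance $O(1/n)$ and
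bias $O(h+1/n)=O(n^{-1/2})$. Weyl's inequality gives
$\widehat\gamma_i(u)=\gamma_i(u)+O_p(n^{-1/2})$. Hence $\widehat\xi_r(u)=O_p(1)$ for
$r\le d_0(u)$, while $\widehat\xi_r(u)/n$ has a positive limit for $r>d_0(u)$. The
critical values tend to infinity and are $O(\log(1/\alpha_T))=o(n)$. Thus, with
probability tending to one, $\widehat d_0(u)=d_0(u)$ and the remaining eigenvalues
have the correct signs.
\end{proof}

\subsection{Global dimension test}

Let $\HH\subset(0,1)$ be a closed interval of length $|\HH|>0$. Put
$\overline K=K*K$ and $c_K=2\|\overline K\|_2^2/\|K\|_2^4$. The global statistic
(4.16) of SPP can be written as
\begin{equation}\label{e:stat}
\widehat\xi_r=
\frac{\int_\HH(\mu_4\widehat\xi_r(u)-m_r)\,du}{(h\,c_K\,v_r|\HH|)^{1/2}},\qquad
m_r=r(\mu_4+r-1),\quad v_r=r\mu_4^2+2r(r-1).
\end{equation}
In general, the constants $m_r$ and $v_r$ have to be replaced by the functions
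\begin{equation}\label{e:mv}
\begin{aligned}
m(u)&=r(r+1)+\kappa\sum_iP_{ii}(u)^2,\\
v(u)&=2r(r+1)+4\kappa\sum_iP_{ii}(u)^2+\kappa^2\sum_{i,j}P_{ij}(u)^4 .
\end{aligned}
\end{equation}

\begin{proposition}\label{p:clt}
Assume (Y), (K), (A) and (H) of Appendix \ref{s:ass}, and let $1\le r\le p$.
If $d_0(u)=r$ for all $u\in\HH$, then $v>0$ on $\HH$ and
\begin{equation}\label{e:clt}
\frac{\int_\HH(\mu_4\widehat\xi_r(u)-m(u))\,du}
{(h\,c_K\int_\HH v(u)\,du)^{1/2}}\stackrel d\to\mathcal N(0,1).
\end{equation}
If $d_0(u)<r$ for some $u\in\HH$, then $\widehat\xi_r/(Th^{1/2})$ converges in
probability to a positive constant. Whatever the rank of $M(u)$,
\begin{equation}\label{e:unif}
\sup_{u\in\HH}|\widehat\gamma_i(u)-\gamma_i(u)|\to_p0,\quad i=1,\ldots,p.
\end{equation}
\end{proposition}

The proof is in Appendix \ref{s:main}. To compare with SPP, suppose that
$d_0(u)\equiv r$. Since $\sum_{i,j}P_{ij}^2=r$, we have
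$m(u)-m_r=-\kappa\sum_{i\ne j}P_{ij}(u)^2$, and \eqref{e:clt} becomes
\begin{equation}\label{e:shift}
\widehat\xi_r-\frac{\theta}{h^{1/2}}\stackrel d\to
\mathcal N\Big(0,\frac{\int_\HH v(u)\,du}{v_r|\HH|}\Big),\qquad
\theta=\frac{-\kappa}{(c_Kv_r|\HH|)^{1/2}}\int_\HH\sum_{i\ne j}P_{ij}(u)^2\,du .
\end{equation}
If $\kappa=0$, or if $P(u)$ is diagonal throughout $\HH$, then $\theta=0$ and
$v\equiv v_r$. In that case $\widehat\xi_r\stackrel d\to\mathcal N(0,1)$, as asserted
in Proposition 4.2 of SPP. In every other case $\theta\ne0$, because $P$ is
continuous, and $\widehat\xi_r$ diverges under the null hypothesis.

For estimation, assume as in SPP that the inertia is constant:
\begin{equation}\label{e:const}
d_0(u)=d_0,\quad d_\pm(u)=d_\pm,\quad u\in\HH,
\qquad\text{and set}\quad d=d_0+\min(d_+,d_-).
\end{equation}
Let $c_T$ be the upper $\alpha_T$-quantile of $\mathcal N(0,1)$. The sequential
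estimator $\widehat d_0$ is the largest $r$ with $\widehat\xi_r\le c_T$, or $0$ if
there is none. From now on $\theta$ refers to $r=d_0$, with $\theta=0$ if $d_0=0$.

\begin{corollary}\label{c:d0}
Assume (Y), (K), (A), (H) and \eqref{e:const}, and let $\alpha_T\to0$ with
$\log(1/\alpha_T)=o(T^2h)$. Then $\PP(\widehat d_0>d_0)\to0$, and
$\widehat d_0\to_pd_0$ if and only if
\begin{equation}\label{e:cond}
c_T-\theta h^{-1/2}\to\infty .
\end{equation}
\end{corollary}

\begin{proof}
We have $c_T\to\infty$ and $c_T\le(2\log(1/\alpha_T))^{1/2}=o(Th^{1/2})$. By
Proposition \ref{p:clt}, every $r>d_0$ is rejected with probability tending to one.
This settles the case $d_0=0$. For $d_0\ge1$, \eqref{e:shift} shows that
$\PP(\widehat\xi_{d_0}\le c_T)\to1$ exactly when \eqref{e:cond} holds.
\end{proof}

SPP estimate $d_-$ from $\widehat g_i=\int_\HH\widehat\gamma_i(u)\,du$ as follows:
\begin{equation}\label{e:dminus}
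\widehat d_-=
\begin{cases}
\operatorname{argmin}_{0\le j\le p-\widehat d_0}
 |\widehat g_{j+1}+\ldots+\widehat g_{j+\widehat d_0}|,&\widehat d_0\ge1,\\[3pt]
\operatorname{argmax}_{0\le j\le p}
 \big(|\sum_{i\le j}\widehat g_i|+|\sum_{i>j}\widehat g_i|\big),&\widehat d_0=0 .
\end{cases}
\end{equation}
They leave ties unspecified, and we take the smallest $j$. Finally,
$\widehat d_+=p-\widehat d_0-\widehat d_-$ and
$\widehat d=\widehat d_0+\min(\widehat d_+,\widehat d_-)$. We can now state the
main theorem.

\begin{theorem}\label{t:global}
Let the assumptions of Corollary \ref{c:d0} hold.
\begin{itemize}
\item[(i)] Under \eqref{e:cond}, $\widehat d\to_pd$. Condition \eqref{e:cond} is
automatic if $\mu_4\ge2$ or if $P(u)$ is diagonal on $\HH$.
\item[(ii)] If $d_+=d_-$, then \eqref{e:cond} is also necessary for
$\widehat d\to_pd$.
\item[(iii)] If $m_r$ is replaced by $\max(m_r,r(r+1))$ in \eqref{e:stat}, then
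$\widehat d\to_pd$ with no further condition.
\end{itemize}
\end{theorem}

\begin{proof}
(i) In the listed cases $\theta\le0$, which gives \eqref{e:cond}. By Corollary
\ref{c:d0}, we may work on the event $\widehat d_0=d_0$. As in SPP, we pass to the
limit in \eqref{e:dminus}. By \eqref{e:unif},
$\widehat g_i\to_pg_i=\int_\HH\gamma_i(u)\,du$. The list $g_1,\ldots,g_p$ consists of
$d_-$ negative numbers, then $d_0$ zeros, then $d_+$ positive numbers.

If $d_0\ge1$, no $d_0$ consecutive terms include both signs, so their sum vanishes
only for $j=d_-$. If $d_0=0$ and $0<d_-<p$, the second criterion attains its upper
bound $\sum_i|g_i|$ only when neither sum mixes signs, that is, for $j=d_-$. In both
cases $\widehat d_-\to_pd_-$, so $\widehat d\to_pd$. In the remaining case $M(u)$ is
definite. With probability tending to one, the $\widehat g_i$ then have a common
sign, all $j$ are tied, $\widehat d_-=0$ and $\widehat d=0=d$.

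(ii) If \eqref{e:cond} fails, $\PP(\widehat d_0<d_0)$ does not tend to zero. On
this event, $\widehat d\le(p+\widehat d_0)/2<(p+d_0)/2=d$.

(iii) For $r=d_0$, the value $m(u)$ lies between $r(r+1)$ and $m_r$. The replacement
therefore turns $\theta$ in \eqref{e:shift} into a nonpositive number. It does not
change the limit of $\widehat\xi_r/(Th^{1/2})$ for $r>d_0$. The proofs of Corollary
\ref{c:d0} and of (i) now apply.
\end{proof}

Theorem 4.2 of SPP assumes the stronger bound $\log(1/\alpha_T)=o(Th)$ but does not
include \eqref{e:cond}. The next example shows that this condition cannot be dropped.

\begin{example}\label{ex:counter}
Let $p=3$, $z_0=(1,1,0)'/\sqrt2$, $z_1=(1,-1,0)'/\sqrt2$ and $z_2=(0,0,1)'$. Let
$A(u)$ be the positive definite square root of
\[
A^2(u)=I_3+(u-\tfrac12)(z_1z_1'-z_2z_2'),
\]
which is analytic. On $\HH=[0.6,0.9]$ we have $d_0=d_+=d_-=1$, $d=2$ and
$P(u)=z_0z_0'$. Let the entries of $Y_t$ be uniform on $[-\sqrt3,\sqrt3]$. Then
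$m_1=\mu_4=4/5$, whereas $m(u)=\Var((z_0'Y_1)^2)=7/5$, so $\theta>0$. Take the
triangle kernel and $h=T^{-0.35}$, as in the simulations of SPP, and let
$\alpha_T=1/T$. All their stated assumptions hold, but
$c_T-\theta h^{-1/2}\to-\infty$. By \eqref{e:shift} and Corollary \ref{c:d0},
$\widehat d_0\to_p0$, and hence $\PP(\widehat d\le1)\to1$.
\end{example}

\begin{remark}
The discrepancy arises in the proof of Lemma A.3 of SPP. There the fourth moments of
$r$ orthonormal linear combinations of $Y_t$ are evaluated as those of $r$ entries of
$Y_t$. This is valid for Gaussian $Y_t$, so their simulation study is not affected.
\end{remark}

\section{Concluding remarks}
\label{s:concl}

The limit theorem comes from two properties of the local statistic: it is smooth in
the estimated matrices, and these have a short range of dependence, apart from a
negligible global average. We have kept $\mu_4$ known. An asymptotically exact test
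for non-Gaussian data, based on \eqref{e:clt}, would need an estimate of
$\int_\HH m(u)\,du$ with error $o_p(h^{1/2})$. We have not pursued this, since
Theorem \ref{t:global}(iii) gives a consistent estimator of $d$ without it.

\appendix
\section{Proofs}
\label{s:proofs}

\subsection{Assumptions}
\label{s:ass}

\begin{itemize}
\item[(Y)] The entries $Y_{i,t}$ are i.i.d.\ with mean $0$, variance $1$, $\mu_4>0$
and $\EE|Y_{1,1}|^{4+\epsilon}<\infty$ for some $\epsilon>0$.
\item[(K)] $K$ is even, has bounded variation, vanishes outside $[-S,S]$ and has
integral $1$.
\item[(A)] $A^2$ is Lipschitz on $[0,1]$. On a neighborhood of $\HH$, $A$ is
invertible and Lipschitz, and $A^2$ is twice continuously differentiable.
\item[(H)] $h\to0$, $\ Th^{3/2}\to\infty$,
$\ T^{\epsilon/(4+\epsilon)}h^{1/2}\to\infty$ and $Th^{9/2}\to0$.
\end{itemize}
These are weaker than the assumptions of SPP, where we read continuous
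differentiability of $A$, $A^2$ and $K$ as their proofs do, namely with bounded
derivatives. They require $A^2$ to be analytic on $\HH$. The first three conditions
in (H) are those of their Lemma A.3, and the last replaces their $Th^3\to0$. Their
further conditions, on $Th^{5/2}$ and on $T^{\epsilon/(4+\epsilon)}h/\ln T$, are not
needed.

\subsection{Proof of Proposition \ref{p:clt}}
\label{s:main}

We use two elementary lemmas, proved in Appendix \ref{s:aux}, and the following
textbook facts. Joint cumulants are multilinear, and vanish if their arguments split
into two independent groups. A joint moment is the sum, over partitions of the
arguments, of products of cumulants. If the variances of centered variables converge
to $\sigma^2$ and all higher cumulants converge to $0$, the variables converge in law
to $\mathcal N(0,\sigma^2)$.

Below, $T$ is large, all bounds are uniform over points of $\HH$, and the argument $u$
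is often omitted. We may take $\epsilon\le2$, since for $\epsilon=2$ the third
condition in (H) is the same as the second. Put $q=2+\epsilon/2\in(2,3]$ and
$\tau=T^{1/q}$. Then (H) gives
\begin{equation}\label{e:rates}
n^{-1}+\tau^2/T+nh^4=o(h^{1/2}).
\end{equation}
Kernel sums are replaced by integrals through the fact that a Riemann sum of mesh
$1/n$ has error at most $1/n$ times the total variation of the integrand.

\medskip\noindent\emph{Step 1: Truncation.}
Let $W_t=Y_tY_t'-I_p$ and $Z_t=W_t1\{\|W_t\|\le\tau\}-\nu$, where the constant matrix
$\nu$ makes $\EE Z_t=0$. Since $\EE W_t=0$, $\EE\|W_t\|^q<\infty$ and $\tau^q=T$,
\begin{equation}\label{e:trunc}
\nu=O(\tau/T),\quad \Cov(Z_t)=\Cov(W_t)+O(\tau^2/T),\quad
\EE\|Z_t\|^k=O(\tau^k/T)\ \ (k\ge3).
\end{equation}
Also $T\,\PP(\|W_1\|^q>T)\to0$. Hence, with probability tending to one,
$W_t=Z_t+\nu$ for all $t\le T$. On that event,
\begin{equation}\label{e:xy}
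x:=F(\widehat A^2-A^2)F'=n^{-1/2}(V+b),\qquad
y:=F(\widehat{\overline A}{}^2-\overline A^2)F'=n^{-1/2}FRF',
\end{equation}
where $R=n^{1/2}(\widehat{\overline A}{}^2-\overline A^2)$ and, with
$B_t(u)=F(u)A(t/T)$,
\[
V=n^{1/2}\sum_tw_tB_tZ_tB_t',\qquad
b=n^{1/2}\Big(\sum_tw_tB_t(I_p+\nu)B_t'-I_p\Big).
\]
The matrix $R$ does not depend on $u$, and $R=O_p(h^{1/2})$ because
$\widehat{\overline A}{}^2$ has bias and variance $O(1/T)$. The function $b$ is
deterministic. Since $K$ is even, $\sum_tw_t(u)A^2(t/T)=A^2(u)+O(h^2+n^{-1})$, and
so $b=n^{1/2}O(h^2+n^{-1}+T^{-1/2})$. By \eqref{e:rates},
\begin{equation}\label{e:delta}
\delta_T:=n^{-1/2}+\sup_\HH\|b\|+\|R\|=o_p(h^{1/4}).
\end{equation}

\medskip\noindent\emph{Step 2: Moments of $V$.}
The matrix $n^{1/2}V(u)$ is a sum of $O(n)$ uniformly bounded linear images of the
independent, centered $Z_t$. Its entries therefore have variance $O(n)$. For $k\ge3$,
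by \eqref{e:trunc} and \eqref{e:rates}, every joint cumulant of $k$ entries of $V$,
taken at any points of $\HH$, is
\begin{equation}\label{e:cumV}
O(n^{1-k/2}\tau^k/T)=O\big(h(\tau^2/n)^{k/2}\big)=o(h^{1-k/4}).
\end{equation}
In the expansion of a $k$th moment, pairings contribute $O(1)$, partitions with a
singleton contribute $0$, and all others contribute $o(h^{1-k/4})$. Thus
\begin{equation}\label{e:momV}
\EE\|V(u)\|^k=O(1)+o(h^{1-k/4}),\quad k=4,6,8,\ldots
\end{equation}

\medskip\noindent\emph{Step 3: Uniform consistency and the alternative.}
Cover $\HH$ by $O(1/h)$ subintervals of length at most $h$. On each, $V$ involves
only a block $J$ of $O(n)$ consecutive indices. As $K$ has bounded variation,
summation by parts bounds $\|V(u)\|$ on that subinterval by
\[
C\max_{j\in J}\Big\|n^{-1/2}\sum_{t\in J,\,t\le j}A(t/T)Z_tA(t/T)'\Big\| .
\]
This has a bounded fourth moment, by Doob's inequality and the argument of Step 2
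applied to the sum over all of $J$. Hence
$\sup_\HH\|V\|=O_p(h^{-1/4})=o_p(n^{1/2})$, and
\begin{equation}\label{e:small}
\sup_\HH(\|x\|+\|y\|)\to_p0 .
\end{equation}
In particular, with probability tending to one, $\widehat A^2$ is positive definite
on $\HH$. The matrices
\begin{equation}\label{e:similar}
\widehat F\widehat M\widehat F',\qquad (I_p+x)^{-1}(G+x-y),\qquad
(I_p+x)^{-1/2}(G+x-y)(I_p+x)^{-1/2}
\end{equation}
are then all similar to $(\widehat A^2)^{-1}\widehat M$. Weyl's inequality for the
last one proves \eqref{e:unif}. It follows that
$n^{-1}\int_\HH\widehat\xi_r(u)\,du$ converges to a positive multiple of the integral
of the sum of the $r$ smallest $\gamma_i(u)^2$. That sum is continuous, nonnegative,
and positive wherever $d_0(u)<r$. This proves the claim under the alternative.

\medskip\noindent\emph{Step 4: Reduction to a squared norm.}
From now on $d_0(u)\equiv r$. Put $U=PVP$. By \eqref{e:small} and \eqref{e:similar},
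Lemma \ref{l:taylor} applies on all of $\HH$ with probability tending to one.
Substituting \eqref{e:xy} into it gives, when $\delta_T\le1$,
\begin{equation}\label{e:expand}
n\sum_{i=1}^r\widehat\gamma_{2,i}
=\|U\|^2+2\langle U,b\rangle-2\langle F'UF,R\rangle+n^{-1/2}\psi_u(V,0)
+O\big(\delta_T^2(1+\|V\|^4)\big).
\end{equation}
Indeed, every term not displayed has degree at most four in $V$ and at least two
factors from among $n^{-1/2}$, $b$ and $R$. Each term after the first has integral
$o_p(h^{1/2})$, as we now check using Lemma \ref{l:cum} with $k=2$.
\begin{itemize}
\item The variable $\int_\HH\langle U,b\rangle\,du$ is centered and has variance
$O(h\sup\|b\|^2)=o(h)$.
\item The entries of $\int_\HH F'UF\,du$ are centered and have variance $O(h)$,
while $R=o_p(1)$.
\item Third moments of $V$ are third cumulants, so by \eqref{e:cumV} the integral of
the cubic term has mean $n^{-1/2}o(h^{1/4})=o(h^{1/2})$. Its variance is
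$O(n^{-1}h\sup\EE\|V\|^6)=O(n^{-1}h^{1/2})=o(h)$.
\item For the remainder, use \eqref{e:delta} and $\EE\int_\HH\|V\|^4du=O(1)$.
\end{itemize}
Consequently,
\begin{equation}\label{e:reduce}
\|K\|_2^2\int_\HH\mu_4\widehat\xi_r(u)\,du=Q+o_p(h^{1/2}),\qquad
Q:=\int_\HH\|U(u)\|^2du .
\end{equation}

\medskip\noindent\emph{Step 5: The cumulants of $Q$.}
For $k\ge3$, Lemma \ref{l:cum} and \eqref{e:momV} give
\begin{equation}\label{e:high}
|\cum_k(h^{-1/2}Q)|\le C_kh^{k/2-1}\sup_\HH\EE\|V\|^{2k}
=O(h^{k/2-1})+o(1)\to0 .
\end{equation}
It remains to find the mean and variance. Regard matrices as Euclidean vectors, and
let $\Gamma(u_1,u_2)$ be the cross-covariance matrix of $P(u_1)W_1P(u_1)$ and
$P(u_2)W_1P(u_2)$. It is continuous in $(u_1,u_2)$. We have $B_t(u)=I_p+O(h)$
whenever $w_t(u)\ne0$, and
$n\sum_tw_t(u_1)w_t(u_2)=\overline K((u_2-u_1)/h)+O(n^{-1})$. So \eqref{e:trunc} and
\eqref{e:rates} yield
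\[
\Cov(U(u_1),U(u_2))=\overline K\Big(\frac{u_2-u_1}h\Big)\Gamma(u_1,u_2)+o(h^{1/2}).
\]
Taking the trace at $u_1=u_2$, and using $\overline K(0)=\|K\|_2^2$, we get
\begin{equation}\label{e:mean}
\EE Q=\|K\|_2^2\int_\HH\tr\Gamma(u,u)\,du+o(h^{1/2}).
\end{equation}
Centered variables satisfy
$\Cov(\zeta^2,\eta^2)=2\Cov(\zeta,\eta)^2+\cum(\zeta,\zeta,\eta,\eta)$, and fourth
cumulants of $U$ are $o(1)$ by \eqref{e:cumV}. Therefore
\[
\Cov(\|U(u)\|^2,\|U(u+hs)\|^2)=2\overline K(s)^2\|\Gamma(u,u+hs)\|^2+o(1).
\]
The left side vanishes for $|s|>2S$. By dominated convergence,
\begin{equation}\label{e:var}
h^{-1}\Var Q\to2\|\overline K\|_2^2\int_\HH\|\Gamma(u,u)\|^2du .
\end{equation}

Finally we compute $\Gamma(u,u)$. For a symmetric matrix $L$, (Y) gives
\[
\Var\langle W_1,L\rangle=\mu_4\sum_iL_{ii}^2+2\sum_{i\ne j}L_{ij}^2
=2\|L\|^2+\kappa\sum_iL_{ii}^2 .
\]
The matrix $PW_1P$ lies in the space of symmetric $L$ with $L=PLP$, whose dimension is
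$r(r+1)/2$. On this space $L_{ii}=\langle L,f_i\rangle$, where $f_i=Pe_ie_i'P$ and
$e_i$ is the $i$th coordinate vector. Thus $\Gamma(u,u)$ acts there as the positive
definite operator $2\,\mathrm{Id}+\kappa\sum_if_i\otimes f_i$, and it vanishes on the
orthogonal complement. Since $\langle f_i,f_j\rangle=P_{ij}^2$, we obtain
\[
\tr\Gamma(u,u)=m(u),\qquad\|\Gamma(u,u)\|^2=v(u)>0 .
\]
Together with \eqref{e:reduce}--\eqref{e:var}, this proves \eqref{e:clt}.
\hfill$\Box$

\subsection{Auxiliary results}
\label{s:aux}

\begin{lemma}\label{l:taylor}
Let $G(u)$, $u\in\HH$, be continuous and symmetric with constant nullity $r$. For
small symmetric $x,y$, let $\phi_u(x,y)$ be the sum of the $r$ smallest squared
eigenvalues of $N=(I_p+x)^{-1}(G(u)+x-y)$. Then the null projection $P(u)$ is
continuous and, uniformly in $u$ as $(x,y)\to0$,
\[
\phi_u(x,y)=\|P(u)(x-y)P(u)\|^2+\psi_u(x,y)+O(\|x\|^4+\|y\|^4),
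\]
where $\psi_u$ is a homogeneous cubic polynomial whose coefficients are continuous
in $u$.
\end{lemma}

\begin{proof}
By compactness, the nonzero eigenvalues of the matrices $G(u)$ have modulus at least
$2\rho$ for some $\rho>0$. Apply Weyl's inequality to the symmetric form of $N$ in
\eqref{e:similar}. For $(x,y)$ in a small closed ball not depending on $u$, exactly
$r$ eigenvalues of $N$ lie inside the circle $|z|=\rho$ and the others lie outside.
The spectral projection for these $r$ eigenvalues is
\[
\Pi=\frac1{2\pi i}\oint_{|z|=\rho}(zI_p-N)^{-1}dz,
\qquad\text{and}\qquad \phi_u(x,y)=\tr\{(\Pi N\Pi)^2\}.
\]
Hence $\Pi$ and $\phi_u$ have derivatives of all orders in $(x,y)$, jointly continuous
in $(u,x,y)$. At $x=y=0$ we have $\Pi=P$, so $P$ is continuous. Because $PG=GP=0$,
\[
\Pi N\Pi=\Pi(N-G)\Pi+(\Pi-P)G(\Pi-P),\qquad N-G=(I_p+x)^{-1}(x-y-xG).
\]
It follows that $\Pi N\Pi=P(x-y)P+O(\|x\|^2+\|y\|^2)$. The Taylor polynomial of
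$\phi_u$ of degree two is therefore $\|P(x-y)P\|^2$, and Taylor's formula of degree
three gives the claim.
\end{proof}

\begin{lemma}\label{l:cum}
Let $f(u)$, $u\in\HH$, be a bounded, jointly measurable real process such that $f(u)$
is a function of the $Z_t$ with $|t/T-u|\le Sh$. Then, for $k\ge2$,
\[
\Big|\cum_k\Big(\int_\HH f(u)\,du\Big)\Big|
\le C_kh^{k-1}\sup_{u\in\HH}\EE|f(u)|^k,
\]
where $C_k$ depends only on $k$ and $S$.
\end{lemma}

\begin{proof}
The cumulant is the integral of $\cum(f(u_1),\ldots,f(u_k))$ over $\HH^k$. By
H\"older's inequality, the integrand is at most a constant times $\sup\EE|f|^k$ in
modulus. It vanishes if two neighbors among the ordered points $u_1,\ldots,u_k$ are
more than $2Sh$ apart, since the variables on the two sides of the gap are
independent. The remaining part of $\HH^k$ has volume at most $k!\,(2Sh)^{k-1}$.
\end{proof}

\end{document}
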